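\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\begin{center}
{\LARGE\textbf{Q-Edge Revisited: Short Proofs of the\\[0.2em]
Representation Barrier and the Orbit-Space Reduction}}\\[1em]
{\small Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
\noindent
A quantum circuit with too few rotation angles cannot approximate every distribution on its outcomes. Zhang, Recchia, Lu and Chen recently made this barrier explicit, and showed that symmetric targets can be moved without loss to a smaller orbit space. We give short, self-contained proofs of both results, with the same hypotheses and constants. The barrier follows by estimating in two ways the probability that a random target lies near the output of a random choice of angles. The proof uses no net, no covering number and no distance between quantum states. It shows at the same time that most targets are hard, and a variant replaces the constant $\pi p+1$ in the bound by $\pi\sqrt p$, where $p$ is the number of angles. The lossless representation and its quantum counterpart both follow from one elementary rescaling identity.
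\end{abstract}

\section{Introduction}

A generative model is useful only if some setting of its parameters comes close to the target. For a quantum circuit Born machine on $n$ qubits, the possible targets fill a simplex of dimension $2^n-1$, while a practical circuit has polynomially many angles. The mismatch is severe for multivariate extremes, where the outcomes are the cells of a high-dimensional angular grid.

The Q-Edge framework of \citet{zhang} rests on a result with two halves. The \emph{representation barrier} (their Theorem~4) says that a circuit with fewer than $2^n-1$ angles misses some target by an explicit distance. The \emph{lossless orbit-space representation} (their Theorem~1) says that symmetric targets can be learned in a smaller simplex with no change in total variation or $f$-divergence. The second half is elementary. The difficulty lies in the barrier, whose proof passes through hybrid unitaries, the trace distance and the metric entropy of two sets. Yet the statement only compares two dimensions. \emph{Can they be compared directly?}

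We show that they can. Choose the target and the angles independently at random, and consider the event that the output is within $2\varepsilon$ of the target. Given the angles, this event is unlikely, because the simplex has many dimensions. Given a target that the circuit can approximate, it is much less unlikely, because there are few angles to guess. Hence few targets can be approximated. Written out, these two estimates are the whole proof.

\subsection{Related literature}

The earlier work falls under three questions.

\subsubsection{Why can small circuits not approximate most distributions?}

The simplest earlier argument we know is that of \citet[Theorem~4.5]{knill-a}. He replaces each gate by an element of a finite net, bounds the accumulated error in operator norm, converts it to total variation, and adds up the volumes of balls around the resulting outputs. His bound, as stated, does not reach the threshold of $2^n-1$ angles. \citet{zhang} reach it with a covering argument of the same kind. Covering numbers of parameterized circuits are also studied by \citet{caro}, and entropy bounds for general Lipschitz parameterizations by \citet{petrova}. We keep one ingredient of this approach, the bound on the volume of a total variation ball \citep[Lemma~2.5]{knill-a}, and reprove it by reflection.

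\subsubsection{How does the output depend on the angles?}

An expectation value is a sinusoid in each rotation angle. This fact is used for optimization by \citet{nakanishi} and \citet{ostaszewski}, and it is the only property of quantum circuits that our proof of the barrier needs. It is also known that independent centred errors in the angles act, on average, only at second order \citep{ito,skolik}. Our improved constant uses that effect.

\subsubsection{Why does passing to orbits lose nothing?}

The orbit of an observation is a sufficient statistic for the invariant distributions, and sufficient statistics preserve divergences \citep{kullback,csiszar}. \citet{birrell} develop a variational form of this reduction for generative models. Restricting a symmetric unitary to uniform superpositions over orbits is familiar from quantum walks \citep{krovi}, and is the construction used by \citet{zhang}. For this half we only condense known arguments.

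\subsubsection{A direct answer through double counting}

Our contribution is to prove the barrier by averaging over the angles, so that nothing has to be discretized. Bounding a maximum by an average is an old device; see \citet{barvinok}, and \citet{harrow} for its use in place of nets in quantum information. We have not found it applied to this barrier, nor have we found the bound of Theorem~\ref{thm:sqrt}. No proof below relies on a cited result.

\subsection{Structure of the Paper}

Section~\ref{sec:orbit} states the orbit-space results and Section~\ref{sec:circuit} the barrier. Section~\ref{sec:results} compares the proofs and improves the constant. Section~\ref{sec:discussion} discusses the scope. Complete proofs are in Appendices~\ref{app:orbit} and~\ref{app:barrier}.

\section{The Orbit-Space Principle}\label{sec:orbit}

\subsection{Symmetric Distributions}

Let a group $G$ act on a finite set $\cQ$. In Q-Edge, $\cQ$ is the augmented angular grid and $G$ is a group of coordinate permutations. Let the orbits have sizes $s_1,\dots,s_K$, and let $j(x)$ be the index of the orbit of $x$. Write $\Delta^{K-1}$ for the distributions on $K$ points and $\Delta_{\rm sym}$ for the $G$-invariant distributions on $\cQ$.

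\begin{definition}[Discrepancies]
For distributions $P,P'$ on a finite set and a convex $f:(0,\infty)\to\R$ with $f(1)=0$, put
\begin{align*}
\TV(P,P')&=\tfrac12\sum_x|P(x)-P'(x)|=\max_A|P(A)-P'(A)|,\\
D_f(P\|P')&=\sum_x h_f\bigl(P(x),P'(x)\bigr).
\end{align*}
Here $h_f(0,0)=0$ and, for $u,v>0$,
\[
h_f(u,v)=vf(u/v),\qquad h_f(0,v)=vf(0+),\qquad h_f(u,0)=u\lim_{t\to\infty}f(t)/t .
\]
The value $+\infty$ is allowed.
\end{definition}

The symmetric Kullback--Leibler loss of Q-Edge is the case $f(t)=\frac12(t-1)\log t$.

\subsection{Lossless Representation and Its Quantum Form}

\begin{theorem}[Lossless orbit-space representation]\label{thm:lossless}
The map $(\Phi q)(x)=q_{j(x)}/s_{j(x)}$ is a bijection from $\Delta^{K-1}$ to $\Delta_{\rm sym}$. It preserves total variation and every $f$-divergence, and
\[
\sum_x s_{j(x)}\,(\Phi q)(x)\,(\Phi q')(x)=\sum_j q_jq'_j .
\]
\end{theorem}

The same holds for amplitudes. Let $G$ act on $\Cx^{\cQ}$ by permuting coordinates, and write $|\psi|^2$ for the vector of squared moduli of $\psi$.

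\begin{theorem}[Orbit-space dominance]\label{thm:dominance}
Let the unitaries $U(\theta)$ on $\Cx^{\cQ}$ commute with $G$, and let $\xi$ be an invariant unit vector. There are unitaries $U'(\theta)$ on $\Cx^K$, with the same parameters, and a fixed unit vector $\xi'$ such that
\[
|U(\theta)\xi|^2=\Phi\bigl(|U'(\theta)\xi'|^2\bigr)\qquad\text{for all }\theta .
\]
If $|\cQ|=2^n$ and $K=2^{n'}$, the new family acts on $n'$ qubits, and $n'<n$ whenever $K<2^n$.
\end{theorem}

These are Theorems~1 and~5 of \citet{zhang}. Appendix~\ref{app:orbit} obtains them from the cases of degree one and degree two of a single identity.

\section{The Limits of Parameterized Circuits}\label{sec:circuit}

We now turn to the reason for wanting a smaller simplex.

\subsection{Circuits and Their Outputs}

\begin{definition}[Circuit and reachable set]\label{def:circuit}
A circuit on $n$ qubits with $p\ge1$ parameters is a family
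\[
U(\theta)=C_pR_p(\theta_p)\cdots C_1R_1(\theta_1)C_0,\qquad
R_j(t)=e^{-itH_j/2}=\cos\tfrac t2\,I-i\sin\tfrac t2\,H_j,
\]
where the $C_j$ are fixed unitaries and the $H_j$ are Hermitian with $H_j^2=I$. Its state is $\psi_\theta=U(\theta)|0\rangle^{\otimes n}$ and its output is $P_\theta=|\psi_\theta|^2$. With $d=2^n-1$, its reachable set is $\cB=\{P_\theta:\theta\in\R^p\}\subseteq\Delta^d$.
\end{definition}

This is the full class for which \citet{zhang} prove the barrier, as specified in their remark on architecture independence. They write $N_p$ for $p$ and $M-1$ for $d$.

\begin{theorem}[Lipschitz continuity]\label{thm:lipschitz}
For all $\theta,\varphi\in\R^p$, we have $\TV(P_\theta,P_\varphi)\le\frac12\|\theta-\varphi\|_1$.
\end{theorem}

The proof is in Appendix~\ref{app:proof}. The radial continuity bounds of \citet[Theorem~2]{zhang} follow by substitution (Remark~\ref{rem:radial}).

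\subsection{The Representation Barrier}

\begin{theorem}[Representation barrier]\label{thm:barrier}
Let $\mu$ be uniformly distributed on $\Delta^d$. For $0<\varepsilon\le1$,
\begin{equation}\label{eq:main}
\Pr\bigl[\TV(\mu,\cB)\le\varepsilon\bigr]\le\Bigl(\frac{\pi p}{2\varepsilon}\Bigr)^p(8\varepsilon)^d .
\end{equation}
In particular, if $\alpha=p/d<1$, then some target is at distance greater than
\[
\varepsilon^*=(1/8)^{1/(1-\alpha)}(\pi p+1)^{-\alpha/(1-\alpha)}
\]
from $\cB$. Indeed, this holds for all targets outside a set of probability less than $2^{-p}$.
\end{theorem}

The proof is in Appendix~\ref{app:proof}. The existence assertion gives Theorem~4 of \citet{zhang}, with the same $\varepsilon^*$ and for every $p<d$. Inequality~\eqref{eq:main} also implies their separate theorem that most distributions are hard, which has the larger factor $(\pi p/\varepsilon+1)^p$.

By Theorem~\ref{thm:lossless}, a circuit on $K=2^{n'}$ orbit states obeys the same bounds for symmetric targets with $d=K-1$. Symmetry thus lowers the necessary number of angles from $2^n-1$ to $K-1$.

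\section{Results}\label{sec:results}

We assess the argument by two questions: what it removes, and whether it gives more.

\subsection{Which Steps Does Double Counting Remove?}

Table~\ref{tab:steps} lists the steps of the three proofs. The earlier proofs measure errors in Hilbert space and then transfer them to distributions. They also replace the circuit by finitely many representatives. Our proof does neither. It uses a bound on the amplitude of a sinusoid, the scaling of volume, and Fubini's theorem.

\begin{table}[ht]
\centering\small
\caption{Steps in three proofs of a representation barrier.}\label{tab:steps}
\begin{tabular}{@{}llll@{}}
\toprule
Step & \citet{knill-a} & \citet{zhang} & This paper\\
\midrule
Error in the state & operator norms & hybrid unitaries & none\\
Error in the output & Cauchy--Schwarz & trace distance & one sinusoid\\
Discretizing the circuit & net of gates & Euclidean cover & none\\
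Size of a ball & volume bound & two volume formulas & reflection\\
Conclusion & union bound & comparison of covers & Fubini\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Does Averaging Give a Stronger Barrier?}

It does. The proof needs only that a good fraction of the angles near a given point produce nearby outputs. Random perturbations partly cancel, so we can use a box that is wider by a factor $\sqrt p$.

\begin{theorem}[Square-root barrier]\label{thm:sqrt}
For $\mu$ uniform on $\Delta^d$ and $0<\varepsilon\le1$,
\[
\Pr\bigl[\TV(\mu,\cB)\le\varepsilon\bigr]\le\frac32\Bigl(\frac{\pi\sqrt p}{2\varepsilon}\Bigr)^p(8\varepsilon)^d .
\]
If $\alpha=p/d<1$, then some target is at distance greater than
$\varepsilon^{**}=(1/8)^{1/(1-\alpha)}(\pi\sqrt p)^{-\alpha/(1-\alpha)}$ from $\cB$.
\end{theorem}

The proof is in Appendix~\ref{app:consequences}. The gain $\varepsilon^{**}/\varepsilon^*$ exceeds $p^{\alpha/(2-2\alpha)}$, so it is largest near the threshold $p=d$. Theorem~\ref{thm:barrier} does not depend on this refinement.

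\section{Discussion}\label{sec:discussion}

The barrier compares the chance of guessing $p$ angles with the chance of hitting a small ball in $d$ dimensions. Placing both on one probability space makes the comparison immediate. This is the simplification we claim. For Theorems~\ref{thm:lossless} and~\ref{thm:dominance} we offer a shorter presentation of classical ideas.

The results have limits. The barrier needs some hypothesis such as Definition~\ref{def:circuit}: putting $\theta_j=L^jt$ in a universal circuit, with $L$ a large integer, gives a one-parameter family that passes close to every target. The constants are not claimed to be optimal. For polynomially many angles both $\varepsilon^*$ and $\varepsilon^{**}$ tend to $1/8$, whereas \citet{knill-b} obtains nearly maximal distances for sparse targets and small circuits of local gates. Finally, as in the source, Theorem~\ref{thm:dominance} concerns abstract unitary families and gives no bound on compiled gate counts.

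\appendix
\section*{Appendix}

\section{Rescaling on Orbits}\label{app:orbit}

\begin{lemma}[Rescaling identity]\label{lem:rescale}
For $\gamma>0$, the map $(\Phi_\gamma a)(x)=s_{j(x)}^{-1/\gamma}a_{j(x)}$ is a linear bijection from $\Cx^K$ onto the invariant vectors of $\Cx^{\cQ}$. If $h(tu,tv)=t^\gamma h(u,v)$ for all $t>0$, then
\[
\sum_x h\bigl((\Phi_\gamma a)(x),(\Phi_\gamma b)(x)\bigr)=\sum_j h(a_j,b_j)
\]
whenever the right side is defined.
\end{lemma}

\begin{proof}
A vector is invariant exactly when it is constant on each orbit, which gives the bijection. Orbit $j$ contributes $s_j$ terms to the left side, each equal to $h(a_j,b_j)/s_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lossless}]
The vector $\Phi_1a$ is nonnegative exactly when $a$ is, and the two have the same sum (take $h=u$). So $\Phi_1$ restricts to the bijection $\Phi$. Now take $h=\frac12|u-v|$ and $h=h_f$, both homogeneous of degree one. The weighted identity is the case $\gamma=2$, $h=uv$.
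\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dominance}]
By Lemma~\ref{lem:rescale} with $h=\bar uv$, the map $V=\Phi_2$ is a unitary from $\Cx^K$ onto the invariant vectors. Since $U(\theta)$ commutes with $G$, it preserves that subspace. Put $U'(\theta)=V^{-1}U(\theta)V$ and $\xi'=V^{-1}\xi$. Then $U(\theta)\xi=VU'(\theta)\xi'$, and $|Va|^2=\Phi(|a|^2)$ for every unit vector $a$.
\end{proof}

\begin{remark}[Layers and initial state]
Conjugation by $V$ respects products, so it sends a product of $L$ equivariant layers to a product of $L$ layers. If $\xi$ is the uniform superposition over one orbit, then $\xi'$ is a basis vector, which may be labelled $|0\rangle^{\otimes n'}$.
\end{remark}

\section{The Barrier by Double Counting}\label{app:barrier}

\subsection{Proof}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:lipschitz}]
Fix a set $A$ of outcomes and all angles except $\theta_j$. Then $P_\theta(A)$ is a real quadratic form in $\cos(\theta_j/2)$ and $\sin(\theta_j/2)$, so it equals $a+b\cos(\theta_j-c)$ for some real $a,b,c$. Its values lie in $[0,1]$, so $|b|\le\frac12$. Thus every partial derivative of $P_\theta(A)$ has modulus at most $\frac12$, and $|P_\theta(A)-P_\varphi(A)|\le\frac12\|\theta-\varphi\|_1$. Maximize over $A$.
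\end{proof}

This also shows that $P_\theta$ is a continuous function on the torus $(\R/2\pi\mathbb Z)^p$, so distances to $\cB$ are attained.

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Choose $\theta$ uniformly on the torus, independently of $\mu$. Let $F$ be the event $\TV(\mu,P_\theta)\le2\varepsilon$.

\emph{Fix the angles.} The first $d$ coordinates of $\mu$ form a uniform point $y$ of
\[
S=\{y\in\R_{\ge0}^d: y_1+\dots+y_d\le1\}.
\]
On $F$, the vector $(|y_i-P_\theta(i)|)_{i\le d}$ lies in $4\varepsilon S$. So $y$ lies in one of $2^d$ reflected and translated copies of $4\varepsilon S$, one for each choice of signs. Hence
\begin{equation}\label{eq:upper}
\Pr[F\mid\theta]\le2^d(4\varepsilon)^d=(8\varepsilon)^d .
\end{equation}

\emph{Fix the target.} Suppose that $\TV(\mu,P_\varphi)\le\varepsilon$ for some $\varphi$. By Theorem~\ref{thm:lipschitz}, $F$ occurs whenever each $\theta_j$ is within $2\varepsilon/p$ of $\varphi_j$ on the circle. As $2\varepsilon/p<\pi$,
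\begin{equation}\label{eq:lower}
\Pr[F\mid\mu]\ge\Bigl(\frac{2\varepsilon}{\pi p}\Bigr)^p .
\end{equation}

Averaging \eqref{eq:lower} over $\mu$ and \eqref{eq:upper} over $\theta$ gives
\[
\Bigl(\frac{2\varepsilon}{\pi p}\Bigr)^p\Pr\bigl[\TV(\mu,\cB)\le\varepsilon\bigr]\le\Pr[F]\le(8\varepsilon)^d,
\]
which is \eqref{eq:main}. If $p<d$, then $\varepsilon^*\le1/8$, and its definition says that $(8\varepsilon^*)^d=\bigl(\varepsilon^*/(\pi p+1)\bigr)^p$. At $\varepsilon=\varepsilon^*$ the right side of \eqref{eq:main} is therefore $\bigl(\pi p/(2\pi p+2)\bigr)^p<2^{-p}$.
\end{proof}

\subsection{Consequences}\label{app:consequences}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
Only \eqref{eq:lower} changes. Put $\delta=2\varepsilon/\sqrt p<\pi$, and let $u$ be uniform on $[-\delta,\delta]^p$. The sine averages to zero, so
\[
\E R_j(\varphi_j+u_j)=\kappa R_j(\varphi_j),\qquad \kappa=\E\cos(u_1/2)\ge1-\delta^2/24>0 .
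\]
Independence gives $\E\psi_{\varphi+u}=\kappa^p\psi_\varphi$. By Bernoulli's inequality,
\[
\E\|\psi_{\varphi+u}-\psi_\varphi\|_2^2=2-2\kappa^p\le p\delta^2/12=\varepsilon^2/3 .
\]
For unit vectors $\psi,\chi$, the Cauchy--Schwarz inequality gives
\[
\TV(|\psi|^2,|\chi|^2)\le\tfrac12\sum_x|\psi_x-\chi_x|\,(|\psi_x|+|\chi_x|)\le\|\psi-\chi\|_2 .
\]
By Markov's inequality, $\TV(P_{\varphi+u},P_\varphi)\le\varepsilon$ with probability at least $2/3$. The box $\varphi+[-\delta,\delta]^p$ occupies a fraction $(\delta/\pi)^p$ of the torus. So \eqref{eq:lower} holds with right side $\frac23(\delta/\pi)^p$, and averaging as before gives the stated inequality. If $p<d$, then $\varepsilon^{**}\le1/8$ and $(8\varepsilon^{**})^d=\bigl(\varepsilon^{**}/(\pi\sqrt p)\bigr)^p$. At $\varepsilon=\varepsilon^{**}$ the bound equals $\frac32\cdot2^{-p}<1$.
\end{proof}

\begin{remark}[Radial continuity]\label{rem:radial}
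Let $\theta(r)=\sum_{i=0}^T\theta^{(i)}g_i(r)$, where $g_i(r)=(1+r)^{-i}$ and $r\ge0$. Since $|g_i'|\le i$, Theorem~\ref{thm:lipschitz} gives
\[
\TV(P_{\theta(r_1)},P_{\theta(r_2)})
\le\frac12\sum_{i=1}^T\|\theta^{(i)}\|_1\,|g_i(r_1)-g_i(r_2)|
\le\frac{|r_1-r_2|}2\sum_{i=1}^Ti\,\|\theta^{(i)}\|_1 .
\]
The first inequality is the refined bound of \citet{zhang}, with the differences of powers left unfactored. The second is their uniform bound.
\end{remark}

\begin{remark}[Shared angles]
Suppose that each of $m\ge p$ rotations uses one of $p$ shared angles. Theorem~\ref{thm:lipschitz}, applied to the $m$ rotations, gives $\TV(P_\theta,P_\varphi)\le\frac m2\|\theta-\varphi\|_\infty$. With tolerance $2\varepsilon/m$ in each angle, the same proof yields \eqref{eq:main} with first factor $(\pi m/(2\varepsilon))^p$.
\end{remark}

\end{document}
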